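\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\W{\mathbb{W}}
\def\E{\mathbb{E}}
\def\mbT{\mathbb{T}}
\def\bE{\mathbf{E}}
\def\rE{\mathrm{E}}
\def\1{\mathbf{1}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\sd{\mathsf{d}}

\begin{document}

\title{\bf Complex Brownian Motion Representation\\
of the O'Connell Process for Path Functionals\\
and Arbitrary Initial Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The O'Connell process is the $N$-particle diffusion associated with the open
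quantum Toda lattice. Katori proposed a representation by complex Brownian
motions (CBMs) for one observable of its first particle, at one time and under
a special entrance law, with a weight that is not a martingale.
We prove a representation by $N$ CBMs for functionals of the whole $N$-particle
path on an interval $[t_1,t_2]$, $t_1>0$. It holds under the entrance law and,
with an explicit random shift, for every initial configuration.
The functional may be any bounded one if the drifts differ by less than the
inverse interaction length. For arbitrary drifts we require it to be dominated
by a softened indicator of the first particle. The weight is a determinant of
entire functions and is a martingale.
The proof rests on an explicit positive kernel which expresses Whittaker
functions as mixtures of Harish-Chandra--Itzykson--Zuber integrals.
This kernel also shows that the O'Connell process started from any point
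is obtained, by solving an ordinary differential equation, from a noncolliding
Brownian motion with a random initial configuration.

\vskip 0.3cm
\noindent{\bf Keywords}
O'Connell process $\cdot$ Complex Brownian motions $\cdot$
Determinantal martingales $\cdot$ Noncolliding Brownian motion $\cdot$
Whittaker functions $\cdot$ Totally positive matrices $\cdot$ Intertwining
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\subsection{Background}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $N\ge2$, $\W_N=\{y\in\R^N:y_1<\dots<y_N\}$, and
\[
h_N(\nu)=\prod_{j<k}(\nu_k-\nu_j),\qquad
\varphi_\nu(y)=\frac{\det_{1\le j,k\le N}[e^{\nu_jy_k}]}{h_N(\nu)},
\]
where $\varphi_\nu$ is extended to all $\nu\in\C^N$ by continuity.
The noncolliding Brownian motion (BM) with drift $\nu\in\R^N$ is the Doob
transform by $\varphi_\nu$ of the BM absorbed at $\partial\W_N$.
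Katori and Tanemura \cite{KT13} represented the driftless process by
independent complex Brownian motions (CBMs), weighted by a determinant of
entire functions of them. This weight is a martingale, so that a single
weight serves for all observables and all times.

The O'Connell process \cite{OC12} arises when absorption is replaced by killing
at the rate $\cV(x)=\sum_{j=1}^{N-1}e^{x_j-x_{j+1}}$.
We take the interaction length $a$ to be 1, and restore it in Remark
\ref{rem:a}. For a real triangular array $T=(T_{j,k})_{1\le k\le j\le N}$ put
\begin{gather*}
x_k(T)=T_{N,k},\qquad
y_j(T)=\sum_{k=1}^{j}T_{j,k}-\sum_{k=1}^{j-1}T_{j-1,k},\\
\cF(T)=\sum_{1\le k\le j\le N-1}
\big(e^{T_{j+1,k}-T_{j,k}}+e^{T_{j,k}-T_{j+1,k+1}}\big).
\end{gather*}
With $\mbT_N(x)=\{T:x(T)=x\}$, the class-one Whittaker function is
Givental's integral \cite{Giv97}
\begin{equation}
\psi_\nu(x)=\int_{\mbT_N(x)}e^{\nu\cdot y(T)-\cF(T)}\,dT .
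\label{eq:Giv}
\end{equation}
The O'Connell process $X(t)$ with drift $\nu\in\R^N$ has the generator
$\frac12\Delta+\nabla\log\psi_\nu\cdot\nabla$. It can be started from any
$x\in\R^N$. It also has an entrance law from ``$-\infty\rho$'', where
$\rho_j=j-(N+1)/2$. We denote its expectation by $\E^{x,\nu}$,
$x\in\R^N\cup\{-\infty\rho\}$.

Let $\Theta(v)=\exp(-e^{-v})$, a softened indicator of $\{v>0\}$.
Although the process is not determinantal, Borodin and Corwin \cite{BC14}
expressed $\E^{-\infty\rho,\nu}[\Theta(X_1(t)-h)]$ as a Fredholm determinant.
Starting from their formula, Katori \cite[Theorem 1.2]{Kat12} stated a CBM
representation of this quantity for distinct drifts with $|\nu_j|<1/2$.
His weight is built from the functions
\begin{equation}
\widetilde\Phi_j(z)=\Gamma(1+z-\nu_j)\prod_{\ell\ne j}
\frac{\Gamma(\nu_\ell-\nu_j)}{\Gamma(\nu_\ell-z)} .
\label{eq:oldPhi}
\end{equation}
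He observed that their poles destroy the martingale property, so that the time
evolution is not represented, and he asked why determinants occur at all.
The poles in fact affect the single-time formula too; see Appendix \ref{app}.

The determinantal formula has since been extended to general drifts
\cite{BCF14} and related to integrals against the Sklyanin measure
\cite{BCR13}; see also \cite{Kim26}. Imamura and Sasamoto \cite{IS16}, and more
generally Cafasso and Claeys \cite{CC24}, rewrote it in terms of signed
biorthogonal measures. For the O'Connell process these results concern one
extreme particle at one time, and they do not treat a starting point
$x\in\R^N$. In the present paper we remove these three restrictions from the
CBM representation, and we recover the martingale property.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

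For an $N\times N$ matrix $g$, let $\tau_{j,m}(g)$ be the minor with rows
$j-m+1,\dots,j$ and columns $1,\dots,m$. For each array $T$ there is a unique
lower triangular matrix $b=b(T)$ with
\begin{equation}
\tau_{j,m}(b)=\exp(T_{j,j-m+1}+\dots+T_{j,j}),\qquad 1\le m\le j\le N.
\label{eq:b}
\end{equation}
Its diagonal entries are $e^{y_j(T)}$. With the first unit vector $e_1$, define
\[
\kappa(g)=\det(e_1,ge_1,\dots,g^{N-1}e_1),\qquad
D(T)=\frac{\prod_{j<k}(e^{y_k(T)}-e^{y_j(T)})}{\kappa(b(T))}.
\]
We will see that $\kappa(b(T))>0$. Write $\langle x\rangle=\sum_jx_j$.
For $\langle x\rangle=\langle y\rangle$ we introduce the kernel
\begin{equation}
\Lambda(x,y)=\int_{\{x(T)=x,\ y(T)=y\}}D(T)\,e^{-\cF(T)}
\prod_{1\le k<j\le N-1}dT_{j,k}.
\label{eq:Lambda}
\end{equation}
For $N=2$ it equals
$(e^{y_2}-e^{y_1})e^{-x_2}\exp\{-(e^{y_1}+e^{y_2})e^{-x_2}\}$.
The kernel is invariant under simultaneous translation of $x$ and $y$ along
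$(1,\dots,1)$. We extend it to all $(x,y)$ so that it is invariant under
separate translations in this direction.

In an integral of $\Lambda(x,y)$, the symbol $d'y$ means $dy_1\cdots dy_{N-1}$
on $\{y\in\W_N:\langle y\rangle=\langle x\rangle\}$, and $d'x$ means
$dx_1\cdots dx_{N-1}$ on $\{x\in\R^N:\langle x\rangle=\langle y\rangle\}$.
Thus $dx\,d'y=d'x\,dy$. We put
\[
\cS(z)=\prod_{j<k}\frac{\sin\pi(z_k-z_j)}{\pi},\qquad
M_\nu(y,dx)=\frac{\psi_\nu(x)\Lambda(x,y)}{\varphi_\nu(y)}\,d'x ,
\]
and we call $\nu\in\R^N$ {\it narrow} if $\max_j\nu_j-\min_j\nu_j<1$.
The drifts allowed in \cite{Kat12} are narrow.

\begin{prop}\label{prop:kernel}
The kernel $\Lambda$ is smooth and strictly positive on $\R^N\times\W_N$.
\begin{description}
\item{\rm(i)} For all $x\in\R^N$ and $\lambda\in\C^N$,
\begin{equation}
\psi_\lambda(x)=\int\Lambda(x,y)\varphi_\lambda(y)\,d'y .
\label{eq:mixture}
\end{equation}
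\item{\rm(ii)} If $\nu$ is narrow and has distinct components, then
$M_\nu(y,\cdot)$ has total mass $h_N(\nu)/\cS(\nu)$ for every $y\in\W_N$.
\end{description}
\end{prop}

The kernel defines a vector field, which does not depend on the drift,
\[
\beta(x,y)=(\nabla_x+\nabla_y)\log\Lambda(x,y).
\]
Fix $0<t_1\le t_2$. For a continuous path $Y:[t_1,t_2]\to\W_N$ and
$x'\in\R^N$, let $X^{Y,x'}$ be the solution of
\begin{equation}
X(t)=x'+Y(t)-Y(t_2)+\int_t^{t_2}\beta(X(u),Y(u))\,du .
\label{eq:back}
\end{equation}
For a measurable functional $F$ on $C([t_1,t_2],\R^N)$ we set
\begin{equation}
\cR_\nu F(Y)=\int M_\nu(Y(t_2),dx')\,F(X^{Y,x'}).
\label{eq:R}
\end{equation}
The integrand is read as 0 if the solution explodes; for Brownian $Y$ this
happens only on a null set. We extend $\cR_\nu F$ to paths in $\R^N$ by making
it symmetric in the $N$ coordinates, and zero if two coordinates meet during
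$[t_1,t_2]$. When $t_1=t_2$, $\cR_\nu$ is just the integral operator $M_\nu$.

Let $Z_j=V_j+iW_j$, $1\le j\le N$, be independent CBMs with $Z_j(0)=\nu_j$,
whose real and imaginary parts are independent standard BMs.
Independently of them, let $U=y(T)$, where $T\in\mbT_N(x)$ has the density
$e^{\nu\cdot y(T)-\cF(T)}/\psi_\nu(x)$. For the entrance law we use the
conventions $U=0$ and $\psi_\lambda(-\infty\rho)=1$.
We write $\bE^{x,\nu}$ for the expectation, and put
\[
B(t)=U+tV(1/t),\qquad t>0.
\]
Our main theorem reads as follows.

\begin{thm}\label{thm:main}
Let $x\in\R^N\cup\{-\infty\rho\}$, $\nu\in\R^N$, $0<t_1\le t_2$ and
$s\ge1/t_1$. Let $F$ be a measurable functional on $C([t_1,t_2],\R^N)$.
Assume one of the following:
\begin{description}
\item{\rm(A)} $F$ is bounded and $\nu$ is narrow;
\item{\rm(B)} $|F(X)|\le C\,\Theta(X_1(t_2)-h)$ for some $C>0$ and $h\in\R$.
\end{description}
If the components of $\nu$ are distinct, then
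\begin{equation}
\E^{x,\nu}[F(X)]=\bE^{x,\nu}\left[\cR_\nu F(B)\,
\frac{\cS(Z(s))}{h_N(\nu)}\right].
\label{eq:main}
\end{equation}
Whether or not they are distinct,
\begin{equation}
\E^{x,\nu}[F(X)]=\frac{e^{-t_2|\nu|^2/2}\psi_0(x)}{N!\,\psi_\nu(x)}\,
\bE^{x,0}\Big[\varphi_\nu(B(t_2))\,\cR_\nu F(B)\,\cS(Z(s))\Big].
\label{eq:main0}
\end{equation}
All these expectations converge absolutely.
\end{thm}

We note three features of this result.
\begin{description}
\item{(i)} The functionals in (B) determine the law of the path. Hence the
theorem describes all $N$ particles at all positive times, for every drift.
In (\ref{eq:main}) the initial configuration enters only through the shift $U$.

\item{(ii)} For narrow $\nu$ with distinct components, $\cR_\nu$ multiplied by
$\cS(\nu)/h_N(\nu)$ averages $F$ against a probability measure along each
noncolliding path. The remaining weight in (\ref{eq:main}) is
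\begin{equation}
\frac{\cS(Z(s))}{\cS(\nu)}=\det_{1\le j,k\le N}[\Phi_j(Z_k(s))],\qquad
\Phi_j(z)=\prod_{\ell\ne j}\frac{\sin\pi(z-\nu_\ell)}{\sin\pi(\nu_j-\nu_\ell)} .
\label{eq:Phi}
\end{equation}
The $\Phi_j$ are entire, and the $\Phi_j(Z_k(\cdot))$ are conformal martingales.
Such trigonometric functions were used for the noncolliding BM on a circle
in \cite{Kat14}.

\item{(iii)} For a general $F$, the transform (\ref{eq:R}) involves an integral
and a differential equation. We do not claim that (\ref{eq:main}) then reduces
to a Fredholm determinant.
\end{description}

The observable $\Theta(X_1(t)-h)$ is special because its transform is a ratio
of two determinants (Lemma \ref{lem:Theta}). Define
\begin{equation}
G_k(v)=\int_{(0,\infty)^N}\1_{(v+\sum_\ell\log r_\ell>0)}
\prod_{\ell=1}^Nr_\ell^{\nu_k-\nu_\ell}e^{-r_\ell}\,dr_\ell .
\label{eq:G}
\end{equation}

\begin{cor}\label{cor:Theta}
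Let $x\in\R^N\cup\{-\infty\rho\}$, $t>0$, $h\in\R$, and let $\nu\in\R^N$ have
distinct components. Then
\begin{equation}
\E^{x,\nu}[\Theta(X_1(t)-h)]
=\bE^{x,\nu}\left[\frac{\cS(Z(1/t))}{h_N(\nu)}\prod_{k=1}^NG_k(B_k(t)-h)\right].
\label{eq:cor1}
\end{equation}
Suppose also that $\nu$ is narrow. Let $\xi_k=\sum_{\ell=1}^N\log\gamma_{k\ell}$,
where the $\gamma_{k\ell}$ are further independent gamma variables with shape
parameters $1+\nu_k-\nu_\ell$ and unit scale. Then
\begin{equation}
\E^{x,\nu}[\Theta(X_1(t)-h)]
=\bE^{x,\nu}\left[\det_{1\le j,k\le N}\Big[\delta_{jk}
-\Phi_j(Z_k(1/t))\1_{(tV_k(1/t)<h-U_k-\xi_k)}\Big]\right].
\label{eq:cor2}
\end{equation}
\end{cor}

Formula (\ref{eq:cor2}) has the form sought in \cite{Kat12}. The softening has
moved from the weight to the thresholds, and the initial configuration is
arbitrary.

The weight in Theorem \ref{thm:main} is complex. The kernel $\Lambda$ also
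gives a coupling, by a probability measure, with the noncolliding BM itself.
By Proposition \ref{prop:kernel}(i),
$\Lambda_\nu(x,dy)=\Lambda(x,y)\varphi_\nu(y)\,d'y/\psi_\nu(x)$ is a Markov
kernel for every $\nu\in\R^N$.

\begin{thm}\label{thm:coupling}
Let $x,\nu\in\R^N$, and let $Y$ be the noncolliding BM with drift $\nu$ and
initial distribution $\Lambda_\nu(x,\cdot)$. Almost surely the equation
\[
X(t)=x+Y(t)-Y(0)+\int_0^t\beta(X(u),Y(u))\,du
\]
has a unique solution on $[0,\infty)$. This solution is the O'Connell process
with drift $\nu$ started from $x$. For each $t$, the conditional law of $Y(t)$
given $\{X(u)\}_{u\le t}$ is $\Lambda_\nu(X(t),\cdot)$.
\end{thm}

Several earlier ideas enter the proofs. O'Connell \cite{OC12} intertwined his
process with $N$ {\it free} BMs, in the sense of Rogers and Pitman \cite{RP81},
and his kernel is the law of $U$. Theorem \ref{thm:coupling} is the counterpart
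for noncolliding BMs. The passage from a kernel satisfying a wave-type equation
to a coupling of diffusions follows the idea of \cite{OC15,PS13}.
The discrete analogue of (\ref{eq:mixture}) is the expansion of $q$-Whittaker
polynomials into Schur polynomials, with Kostka--Foulkes coefficients that are
nonnegative by the theorem of Lascoux and Sch\"utzenberger \cite{Mac95}.
This suggests that a positive kernel exists, but we do not use it, and we have
not found (\ref{eq:Lambda}) in the literature for general $N$. We obtain it by
comparing two known reductions of the Casimir operator of ${\rm GL}(N,\R)$.
One is the reduction to the Toda lattice due to Kazhdan and Kostant
\cite{Kos79}. The other is the twisted radial part from the theory of
Calogero--Moser systems (see \cite{EG02}), where the cyclic-vector determinant
$\kappa$ is a standard object.

Section \ref{sec:pre} collects preliminaries. Proposition \ref{prop:kernel} is
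proved in Section \ref{sec:kernel}, and Theorem \ref{thm:coupling} in Section
\ref{sec:coupling}. Section \ref{sec:main} contains the proofs of Theorem
\ref{thm:main} and Corollary \ref{cor:Theta}. Appendix \ref{app} discusses the
poles of (\ref{eq:oldPhi}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Whittaker Functions and O'Connell Process}\label{sec:pre}
\subsection{Properties of $\psi_\lambda$ and $\varphi_\lambda$}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the following known facts. We write $x\to\infty$ when $x_{j+1}-x_j\to\infty$
for all $j$.
\begin{description}
\item{(W1)} The function $\psi_\lambda(x)$ is entire and symmetric in $\lambda$,
and $(\Delta-2\cV)\psi_\lambda=(\lambda\cdot\lambda)\psi_\lambda$.
For $\lambda\in\W_N$ it is the only solution of this equation for which
$e^{-\lambda\cdot x}\psi_\lambda(x)$ is bounded and tends to
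$\prod_{k<j}\Gamma(\lambda_j-\lambda_k)$ as $x\to\infty$
\cite{BO11}, \cite[Section 2]{OC14}.

\item{(W2)} (Bump--Stade identity \cite{Sta02,OSZ14}.) If $\lambda,\nu\in\R^N$
and $\min_j\lambda_j>\max_k\nu_k$, then
\[
\int_{\R^N}\Theta(x_1-h)\psi_\nu(x)\psi_{-\lambda}(x)\,dx
=e^{-h\langle\lambda-\nu\rangle}\prod_{j,k=1}^N\Gamma(\lambda_j-\nu_k).
\]

\item{(W3)} (Harish-Chandra--Itzykson--Zuber formula; see
\cite[Section 1]{OC14}.) We have $\varphi_0=h_N/\prod_{j<N}j!$, and
$\varphi_\lambda(y)/\varphi_0(y)$ is the Haar average of
$\exp{\rm tr}({\rm diag}(\lambda)\,u\,{\rm diag}(y)\,u^*)$ over
$u\in{\rm U}(N)$. In particular
$|\varphi_\lambda/\varphi_0|\le e^{|\lambda||y|}$, and
$\varphi_\lambda/\varphi_0\ge e^{-|\lambda||y|}$ for real $\lambda$.
\end{description}

\subsection{Transition Density and Entrance Law}

Let $\rE^x$ denote the expectation for a standard BM in $\R^N$ that is at $x$
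at the left end of the time interval considered. For $t>0$ and
$x\in\R^N\cup\{-\infty\rho\}$ put
\begin{equation}
Q_t(x,x')=\frac1{(2\pi)^NN!}\int_{\R^N}e^{-t|k|^2/2}\,
\psi_{ik}(x)\psi_{-ik}(x')\,h_N(-ik)\cS(ik)\,dk .
\label{eq:Q}
\end{equation}
Here $h_N(-ik)\cS(ik)=\prod_{j<\ell}|\Gamma(i(k_\ell-k_j))|^{-2}$ is the
Sklyanin density. For $x\in\R^N$, $Q_t$ is the transition density of the BM
killed at rate $\cV$. For both kinds of initial condition, the O'Connell process
is the conservative diffusion given on $[t_1,t_2]$ by \cite{OC12,Kat11}
\begin{equation}
\E^{x,\nu}[F(X)]=\frac{e^{-t_2|\nu|^2/2}}{\psi_\nu(x)}
\int_{\R^N}dx'\,Q_{t_1}(x,x')\,
\rE^{x'}\Big[e^{-\int_{t_1}^{t_2}\cV(X)du}\,\psi_\nu(X(t_2))F(X)\Big].
\label{eq:law}
\end{equation}
Conservativeness for $\nu=0$ means that $e^{-\int_0^t\cV(X)du}\psi_0(X(t))$ is
a martingale when $X$ is a BM.

\subsection{Triangular Arrays and Matrices}

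The matrix $b(T)$ is a product of bidiagonal matrices whose nonzero entries are
exponentials of linear forms in $T$; see \cite{BFZ96}, or
\cite[Proposition 2.1]{OC13} after transposition. By the Cauchy--Binet formula,
every minor of $b(T)$ is a finite, possibly empty, sum of such exponentials.

On $\mbT_N(x)$ we use the coordinates $q_{kj}=e^{T_{j,k}-T_{j-1,k}}$,
$1\le k<j\le N$. Directly from the definitions,
\begin{equation}
dT=\prod_{k<j}\frac{dq_{kj}}{q_{kj}},\quad
e^{\lambda\cdot(y-x)}=\prod_{k<j}q_{kj}^{\lambda_j-\lambda_k},\quad
\cF=\sum_{k<j}q_{kj}+\sum_{k=1}^{N-1}e^{x_k-x_{k+1}}r_k(q),
\label{eq:q}
\end{equation}
where the $r_k$ are positive functions of $q$ alone.

\begin{lem}\label{lem:D}
The function $\kappa(b(T))$ is a nonempty finite sum of exponentials of linear
forms in $T$. If $y(T)\in\W_N$, then $0<D\le\prod_{k<j}q_{kj}$.
If $x\to\infty$ with $q$ fixed, then $D\to\prod_{k<j}q_{kj}$.
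\end{lem}

\begin{proof}
Write $e_1\wedge be_1\wedge b^2e_1\wedge\cdots
=e_1\wedge b(e_1\wedge b(e_1\wedge\cdots))$ and expand. This gives
\[
\kappa(b)=\sum_{I_1,\dots,I_{N-1}}\ \prod_{m=1}^{N-1}
\det b_{I_m,\{1\}\cup I_{m-1}},
\]
where $I_0=\emptyset$, $I_m$ runs over the $m$-element subsets of
$\{2,\dots,N\}$, and $b_{I,J}$ is the submatrix with rows $I$ and columns $J$.
All terms are nonnegative. For $I_m=\{N-m+1,\dots,N\}$ the submatrices are
triangular. Since $b_{j1}=e^{T_{j,j}}$, the corresponding term is
\[
\kappa_*=\prod_{j=2}^Nb_{j1}b_{jj}^{j-2}
=\prod_{j=1}^Ne^{(j-1)y_j}\Big/\prod_{k<j}q_{kj}.
\]
On $\W_N$ the numerator of $D$ lies in $(0,\prod_je^{(j-1)y_j}]$. This proves the
first two assertions.

By (\ref{eq:b}), adding $c$ to $x_k$ at fixed $q$ multiplies the $k$-th row of
$b$ by $e^c$. So the term indexed by $(I_m)$ is a function of $q$ times
$\exp(\sum_m\sum_{j\in I_m}x_j)$, and $\kappa/\kappa_*\to1$ as $x\to\infty$.
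As $y-x$ is fixed, the numerator of $D$ is asymptotic to $\prod_je^{(j-1)y_j}$.
\end{proof}

We record some estimates. Each term of $\cF$ is at most $\cF$, so
$T_{j+1,k}-\log\cF\le T_{j,k}\le T_{j+1,k+1}+\log\cF$. Hence
$|T|\le C(|x|+\log(2+\cF))$. By Lemma \ref{lem:D}, each derivative of
$De^{-\cF}$ is $O(e^{C|T|-\cF})$. It follows that $\Lambda$ is smooth in all
$(x,y)$, positive for $y\in\W_N$ and zero for $y\in\partial\W_N$. Moreover, for
each derivative $\partial$ of order $\ge0$ and each $R>0$,
\begin{equation}
|\partial\Lambda(x,y)|\le Ce^{C|x|-R|y|}
\qquad\mbox{if }\langle x\rangle=\langle y\rangle,
\label{eq:est1}
\end{equation}
with $C$ depending on $\partial$ and $R$. Since $\cF\ge2e^{(x_k-x_{k+1})/2}$ for
every $k$, the same argument gives
\begin{equation}
\psi_\nu(x)\le C\exp\Big(C|x|-\max_ke^{(x_k-x_{k+1})/2}\Big),\qquad\nu\in\R^N.
\label{eq:est2}
\end{equation}

Next we extend $x$ and $\cF$ to general matrices. Let $\cN$ be the group of real
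upper unitriangular matrices, and let $\chi(u)=\sum_ju_{j,j+1}$ for $u\in\cN$.
Let $\tau'_{j,m}$ be the minor obtained from $\tau_{j,m}$ by replacing the row
$j-m+1$ by the row $j-m$. Let $\tau''_{j,m}$ be obtained by replacing the column
$m$ by the column $m+1$. We set $\tau_{j,0}=1$ and $\tau'_{j,0}=0$.
On the open set ${\rm GL}_+=\{g:\tau_{N,m}(g)>0,\ 1\le m\le N\}$ define
\[
x_{N+1-m}(g)=\log\frac{\tau_{N,m}}{\tau_{N,m-1}},\qquad
\cF(g)=\sum_{m=1}^{N-1}\frac{\tau'_{N,m}+\tau''_{N,m}}{\tau_{N,m}}.
\]
Row and column operations show that
\begin{equation}
x(ugu')=x(g),\qquad \cF(ugu')=\cF(g)+\chi(u)+\chi(u'),\qquad u,u'\in\cN.
\label{eq:equiv}
\end{equation}
This $\cF$ is the potential of Berenstein and Kazhdan \cite{BK07} and Rietsch
\cite{Rie12}. The next lemma is known, and we include the short proof.

\begin{lem}\label{lem:b}
We have $x(b(T))=x(T)$ and $\cF(b(T))=\cF(T)$. The Lebesgue measures on lower
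triangular matrices and on arrays are related by $db=e^{\sum_kkx_k}\,dT$.
\end{lem}

\begin{proof}
The first identity is (\ref{eq:b}). For $1\le m<j$ the three-term Pl\"ucker
relations read
\begin{align*}
\frac{\tau'_{j,m}}{\tau_{j,m}}-\frac{\tau'_{j-1,m-1}}{\tau_{j-1,m-1}}
&=\frac{\tau_{j-1,m}\tau_{j,m-1}}{\tau_{j,m}\tau_{j-1,m-1}}
=e^{T_{j-1,j-m}-T_{j,j-m+1}},\\
\frac{\tau''_{j,m}}{\tau_{j,m}}-\frac{\tau''_{j-1,m}}{\tau_{j-1,m}}
&=\frac{\tau_{j,m+1}\tau_{j-1,m-1}}{\tau_{j,m}\tau_{j-1,m}}
=e^{T_{j,j-m}-T_{j-1,j-m}} .
\end{align*}
Since $\tau'_{j,0}=\tau''_{m,m}(b)=0$, summation over all $m<j$ telescopes to
$\cF(b)=\cF(T)$.

The minor $\tau_{j,m}$ involves only entries $b_{j'm'}$ with $j'\le j$ and
$m'\le m$, and $\partial\tau_{j,m}/\partial b_{jm}=\tau_{j-1,m-1}$. Therefore
$db=\prod_m\tau_{N,m}\prod_{m\le j}d\log\tau_{j,m}$, which is the last claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
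\section{Proof of Proposition \ref{prop:kernel}}\label{sec:kernel}
\subsection{A Differential Equation for the Kernel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $E_{jk}$ be the matrix units, and on ${\rm GL}(N,\R)$ put
\[
L_{jk}\phi(g)=\frac{d}{ds}\phi(e^{sE_{jk}}g)\Big|_{s=0},\qquad
\Omega=\sum_{j,k=1}^NL_{jk}L_{kj}.
\]
The Casimir operator $\Omega$ commutes with left and right translations, and
\begin{equation}
L_{jk}L_{kj}-L_{kj}L_{jk}=L_{kk}-L_{jj}.
\label{eq:comm}
\end{equation}
If $g$ has distinct positive eigenvalues, let $y(g)\in\W_N$ be the vector of
their logarithms. We put $\sd(y)=\prod_{j<k}2\sinh((y_k-y_j)/2)$.

\begin{lem}\label{lem:radial}
Let $\eta$, $\alpha$ and $\omega$ be smooth functions on $\R$, $\R^N$ and $\W_N$.
\begin{description}
\item{\rm(i)} On ${\rm GL}_+$, the function $P=e^{-\rho\cdot x}\eta(\cF)\alpha(x)$
satisfies
\[
\Omega P=e^{-\rho\cdot x}\big\{\eta(\cF)(\Delta-|\rho|^2)\alpha(x)
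-2\cV(x)\eta''(\cF)\alpha(x)\big\}.
\]
\item{\rm(ii)} Where $y(g)$ is defined and $\kappa(g)\ne0$, the function
$H=\omega(y)(\det g)^{(N-1)/2}/\kappa(g)$ satisfies
\[
\Omega H=\big\{(\Delta-|\rho|^2)\omega(y)\big\}(\det g)^{(N-1)/2}/\kappa(g).
\]
\end{description}
\end{lem}

\begin{proof}
(i) Let $\phi=\eta(\cF)\alpha(x)$. By Gaussian elimination, each element of
${\rm GL}_+$ is $ugu'$, where $u,u'\in\cN$ and $g$ is antidiagonal with
$g_{j,N+1-j}=(-1)^{N-j}e^{x_j}$. By (\ref{eq:equiv}), the two translations only
shift the argument of $\eta$. So it suffices to compute $\Omega\phi$ at such a
$g$, where $\cF=0$. By (\ref{eq:comm}),
\[
\Omega=\sum_j(L_{jj}^2+2\rho_jL_{jj})+2\sum_{j<k}L_{kj}L_{jk}.
\]
The field $L_{jj}$ is tangent to the antidiagonal matrices and acts there as
$\partial/\partial x_j$. For $j<k$, (\ref{eq:equiv}) gives
$L_{jk}\phi=\1_{(k=j+1)}\eta'(\cF)\alpha$ everywhere. Furthermore
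\[
e^{sE_{j+1,j}}g=g\exp(-se^{x_j-x_{j+1}}E_{N-j,N-j+1}),
\]
so that $L_{j+1,j}L_{j,j+1}\phi=-e^{x_j-x_{j+1}}\eta''\alpha$ at $g$. Thus
$\Omega\phi=\eta\,(\Delta+2\rho\cdot\nabla)\alpha-2\cV\eta''\alpha$.
Replacing $\alpha$ by $e^{-\rho\cdot x}\alpha$ gives (i).

(ii) Define $H_v$ in the same way as $H$, with a vector $v$ in place of $e_1$.
For $c\in{\rm SL}(N,\R)$ we have $H_v(cgc^{-1})=H_{c^{-1}v}(g)$. So it suffices
to prove the formula for $H_v$ at $g={\rm diag}(e^{y_1},\dots,e^{y_N})$.
There all $v_j$ are nonzero, and
\[
H_v(g)=\frac{\omega(y)}{\sd(y)\,v_1\cdots v_N}.
\]
Fix $j<k$, and put $c=e^{tE_{kj}}e^{sE_{jk}}$ and $p=e^{y_j-y_k}$.
The vector $v'=c^{-1}v$ differs from $v$ only in $v'_k=v_k-tv_j$ and
$v'_j=v_j-sv'_k$. The derivative of $1/(v'_jv'_k)$ at $s=0$ is $1/v_j^2$, which
does not depend on $t$. Hence $\partial_s\partial_tH_v(cgc^{-1})=0$ at $s=t=0$.
On the other hand,
\[
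cgc^{-1}=e^{tE_{kj}}e^{(1-p)sE_{jk}}e^{-tE_{kj}/p}g .
\]
Therefore $L_{kj}L_{jk}H_v=pL_{jk}L_{kj}H_v$ at $g$. With (\ref{eq:comm}) this gives
\[
(L_{jk}L_{kj}+L_{kj}L_{jk})H_v
=\coth\frac{y_k-y_j}2\,\Big(\frac{\partial}{\partial y_k}
-\frac{\partial}{\partial y_j}\Big)H_v .
\]
So $\Omega$ acts on $H_v$ at diagonal matrices as
$\Delta+2\nabla\log\sd\cdot\nabla$. Since $\sd=\det[e^{\rho_jy_k}]$, we have
$\Delta\sd=|\rho|^2\sd$, and this operator equals
$\sd^{-1}\circ(\Delta-|\rho|^2)\circ\sd$.
\end{proof}

\begin{lem}\label{lem:PDE}
On $\R^N\times\W_N$ we have $\Delta_x\Lambda-\Delta_y\Lambda=2\cV(x)\Lambda$.
\end{lem}

\begin{proof}
Let $\mbT^+$ be the set of all arrays with $y(T)\in\W_N$, and consider the map
\[
\cN\times\mbT^+\to{\rm GL}_+,\qquad(u,T)\mapsto u\,b(T)\,u^{-1}.
\]
Its differential at $u=1$ is $(A,\dot b)\mapsto[A,b]+\dot b$, with $A$ strictly
upper triangular and $\dot b$ lower triangular. Order the entries $A_{jk}$ by
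$k-j$. The map from $A$ to the strictly upper part of $[A,b]$ is then
triangular, with diagonal coefficients $e^{y_k}-e^{y_j}$. Thus we have a local
diffeomorphism. The Haar measure $|\det g|^{-N}dg$ is invariant under
conjugation, and by Lemma \ref{lem:b} its pull-back is
\begin{equation}
\prod_{j<k}(e^{y_k}-e^{y_j})\,e^{-N\langle x\rangle}e^{\sum_kkx_k}\,du\,dT
=\sd(y)e^{\rho\cdot x}\,du\,dT,
\label{eq:Haar}
\end{equation}
where $du$ is the Haar measure of $\cN$.

Take $P$ and $H$ as in Lemma \ref{lem:radial}, with $\eta,\alpha,\omega$ of
compact support. The $L_{jk}$ preserve the Haar measure, so
$P\Omega H-H\Omega P$ is the divergence of the vector field
\[
J=\sum_{j,k}(PL_{kj}H-HL_{kj}P)L_{jk}.
\]
Both $P$ and $H$ are invariant under conjugation by $\cN$, by (\ref{eq:equiv})
and because $ue_1=e_1$. The tensor $\sum E_{kj}\otimes E_{jk}$ is invariant too.
Hence the lift of $J$ to $\cN\times\mbT^+$ is invariant under left translations
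of $\cN$. Its $\cN$-component is a left-invariant field for each $T$, and has
zero divergence because $\cN$ is unimodular. Its $\mbT^+$-component does not
depend on $u$. That component has compact support, since $T$ is bounded when
$x$ and $\cF$ are. By the divergence theorem on $\mbT^+$ and (\ref{eq:Haar}),
\[
\int_{\mbT^+}(P\Omega H-H\Omega P)\,\sd(y)e^{\rho\cdot x}\,dT=0 .
\]
Now $H(b(T))=\omega(y)D/\sd(y)$, so Lemma \ref{lem:radial} turns this into
\[
\int_{\mbT^+}\big\{\eta(\cF)(\omega\Delta\alpha-\alpha\Delta\omega)
-2\cV\eta''(\cF)\alpha\omega\big\}D\,dT=0 .
\]
Take $\eta(r)=e^{-r}\eta_0(r/R)$ with a cutoff $\eta_0$ equal to 1 near 0, and
let $R\to\infty$. Dominated convergence gives
\[
\int\Lambda(x,y)\big\{\omega\Delta\alpha-\alpha\Delta\omega
-2\cV\alpha\omega\big\}\,dx\,d'y=0 .
\]
Let $x^0,y^0$ be the orthogonal projections of $x,y$ to the hyperplane
$\langle\cdot\rangle=0$. Choose $\alpha=\alpha_0(x^0)\alpha_1(\langle x\rangle)$
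and $\omega=\omega_0(y^0)\alpha_1(\langle y\rangle)$ with the same $\alpha_1$.
The terms containing $\alpha_1''$ cancel. What remains is the weak form of the
asserted equation in the variables $(x^0,y^0)$. Since $\Lambda$ is smooth and
depends only on these variables, the lemma follows.
\end{proof}

\subsection{Proof of (i)}

Let $\lambda\in\W_N$, and denote the right side of (\ref{eq:mixture}) by
$I_\lambda(x)$. In the notation of the last proof,
$\varphi_\lambda(y)=e^{\langle\lambda\rangle\langle x\rangle/N}\varphi_\lambda(y^0)$
in this integral, and $y^0$ ranges over a fixed polyhedral cone.
Both $\Lambda$ and $\varphi_\lambda$ vanish on its boundary. By
(\ref{eq:est1}), Lemma \ref{lem:PDE} and Green's formula,
$(\Delta-2\cV)I_\lambda=|\lambda|^2I_\lambda$.

By (\ref{eq:q}),
\[
h_N(\lambda)e^{-\lambda\cdot x}I_\lambda(x)
=\int\1_{(y\in\W_N)}\frac{\det[e^{\lambda_jy_k}]}{e^{\lambda\cdot y}}\,
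De^{-\cF}\prod_{k<j}q_{kj}^{\lambda_j-\lambda_k}\frac{dq_{kj}}{q_{kj}} .
\]
The fraction is bounded by $N!$ on $\W_N$ and tends to 1 as $y\to\infty$.
By Lemma \ref{lem:D} and (\ref{eq:q}), $De^{-\cF}$ is bounded there by
$\prod q_{kj}e^{-q_{kj}}$, and it tends to this product as $x\to\infty$.
So $e^{-\lambda\cdot x}I_\lambda(x)$ is bounded, and its limit is
\[
\frac1{h_N(\lambda)}\prod_{k<j}\Gamma(1+\lambda_j-\lambda_k)
=\prod_{k<j}\Gamma(\lambda_j-\lambda_k).
\]
By (W1), $I_\lambda=\psi_\lambda$. Both sides are entire in $\lambda$, by
(\ref{eq:est1}) and (W3), so (i) holds on $\C^N$. \qed

\subsection{Transform of the Softened Indicator and Proof of (ii)}

By Fubini's theorem, (\ref{eq:G}) gives
\begin{equation}
\int_\R e^{-(z-\nu_j)v}G_j(v)\,dv
=\frac1{z-\nu_j}\prod_{\ell=1}^N\Gamma(1+z-\nu_\ell),
\qquad\Re z>\max_\ell\nu_\ell .
\label{eq:GLap}
\end{equation}
The right side decays exponentially on vertical lines. By Laplace inversion, the
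monotone function $G_j$ is finite and smooth, and it and each of its derivatives
are $O(e^{C|v|})$.

\begin{lem}\label{lem:Theta}
If $\nu\in\R^N$ has distinct components, then for all $y\in\W_N$ and $h\in\R$,
\begin{equation}
\int M_\nu(y,dx)\,\Theta(x_1-h)
=\frac{\det_{1\le j,k\le N}[e^{\nu_jy_k}G_j(y_k-h)]}
{\det_{1\le j,k\le N}[e^{\nu_jy_k}]} .
\label{eq:MTheta}
\end{equation}
\end{lem}

\begin{proof}
Let $A(y)$ and $\widetilde A(y)$ be the left and right sides multiplied by
$\varphi_\nu(y)$. When $\langle x\rangle$ stays bounded, we have
$|x|\le C(1+\max\{0,-x_1,\max_k(x_k-x_{k+1})\})$. So (\ref{eq:est1}),
(\ref{eq:est2}) and dominated convergence show that $A$ is finite and continuous.

Let $\lambda\in\W_N$ with $\lambda_1>\max_k\nu_k$. By Tonelli's theorem,
(\ref{eq:mixture}) and (W2),
\[
\int_{\W_N}A\,\varphi_{-\lambda}\,dy
=e^{-h\langle\lambda-\nu\rangle}\prod_{j,k}\Gamma(\lambda_k-\nu_j).
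\]
By Andr\'eief's identity and (\ref{eq:GLap}), with absolute convergence,
\[
\int_{\W_N}\widetilde A\,\varphi_{-\lambda}\,dy
=\frac{e^{-h\langle\lambda-\nu\rangle}\prod_{j,k}\Gamma(1+\lambda_k-\nu_j)}
{h_N(\nu)h_N(-\lambda)}\det_{1\le j,k\le N}\left[\frac1{\lambda_k-\nu_j}\right].
\]
Cauchy's determinant equals $h_N(\nu)h_N(-\lambda)/\prod_{j,k}(\lambda_k-\nu_j)$,
so the two integrals agree.

Consider the ${\rm U}(N)$-invariant signed measure on Hermitian matrices whose
eigenvalue distribution is $(A-\widetilde A)\varphi_0\,dy$. By (W3), its Laplace
transform converges absolutely and vanishes on an open set of Hermitian matrices.
So this measure is zero, and $A=\widetilde A$ by continuity.
\end{proof}

If $\nu$ is also narrow, then $G_j(v)\to\prod_\ell\Gamma(1+\nu_j-\nu_\ell)$ as
$v\to\infty$. Let $h\to-\infty$ in (\ref{eq:MTheta}). By monotone convergence and
the reflection formula, the total mass of $M_\nu(y,\cdot)$ is
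\begin{equation}
\prod_{j,\ell=1}^N\Gamma(1+\nu_j-\nu_\ell)=\frac{h_N(\nu)}{\cS(\nu)} .
\label{eq:mass}
\end{equation}
This proves (ii), and Proposition \ref{prop:kernel} is established. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:coupling}}\label{sec:coupling}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We consider continuous paths $(X,Y)$ in $\R^N\times\W_N$ such that
\begin{equation}
\langle X\rangle=\langle Y\rangle,\qquad\frac d{du}(X-Y)=\beta(X,Y).
\label{eq:ODE}
\end{equation}
The two conditions are compatible because $\langle\beta\rangle=0$.
If one path is given, (\ref{eq:ODE}) is an ordinary differential equation for
$X-Y$, with a vector field that is continuous in time and smooth in space.
So the other path is determined by its value at one time, until the pair leaves
every compact subset of $\R^N\times\W_N$.

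\begin{lem}\label{lem:path}
Let $x\in\R^N$, $t\ge0$, and let $K\ge0$ be a measurable functional of solutions
of {\rm(\ref{eq:ODE})} on $[0,t]$. Then
\begin{multline}
\int d'y\,\Lambda(x,y)\,\rE^y\big[K(X,Y)\1_{(Y[0,t]\subset\W_N)}\big]\\
=\rE^x\Big[e^{-\int_0^t\cV(X)du}\int d'y'\,\Lambda(X(t),y')K(X,Y)\Big].
\label{eq:path}
\end{multline}
On the left, $Y$ is a BM and $X$ is the solution with $X(0)=x$. On the right, $X$
is a BM and $Y$ is the solution with $Y(t)=y'$. On each side the solution exists
on all of $[0,t]$, outside a null set of the measure being integrated.
\end{lem}

\begin{proof}
First fix the initial values $(x,y)$, and let $\zeta$ be the lifetime of the pair.
With $\ell=\log\Lambda$, Lemma \ref{lem:PDE} reads
\[
2\cV=(\nabla_x+\nabla_y)\cdot\beta-2\nabla_y\cdot\beta+|\beta|^2
-2\beta\cdot\nabla_y\ell .
\]
If $X$ is a BM, then $dY=dX-\beta\,du$, and It\^o's formula gives, before $\zeta$,
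\begin{equation}
d\ell(X,Y)=\beta\cdot dX+\Big(\cV+\nabla_y\cdot\beta-\frac12|\beta|^2\Big)du .
\label{eq:Ito}
\end{equation}
Let $\sigma$ be either $t$ or $\sigma_R=t\wedge\inf\{u:|X(u)-x|\ge R\}$.
Up to the exit time of the pair from a compact set, Girsanov's theorem shows that
the density $\exp(\int\beta\cdot dX-\frac12\int|\beta|^2du)$ makes $Y$ a BM.
We express this density by (\ref{eq:Ito}) and let the compact set increase.
For $K\ge0$ depending on the pair up to time $\sigma$, we obtain
\[
\Lambda(x,y)\,\rE^y[K\1_{(\sigma<\zeta)}]
=\rE^x\Big[K\1_{(\sigma<\zeta)}\Lambda(X(\sigma),Y(\sigma))\,
e^{-\int_0^\sigma\cV du}\,e^{-\int_0^\sigma\nabla_y\cdot\beta\,du}\Big].
\]

Now fix the path $X$, which also fixes $\sigma$, and let $y$ vary in its
hyperplane. The flow $y\mapsto Y(\sigma)$ is a diffeomorphism from the open set
$\{y:\sigma<\zeta\}$ onto an open subset $O_\sigma$ of
$\{y'\in\W_N:\langle y'\rangle=\langle X(\sigma)\rangle\}$.
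By Liouville's formula its Jacobian is $\exp(-\int_0^\sigma\nabla_y\cdot\beta\,du)$.
Here the divergence along the hyperplane equals $\nabla_y\cdot\beta$, because
$\langle\beta\rangle=0$. Integration in $y$ therefore gives
\begin{equation}
\int d'y\,\Lambda(x,y)\rE^y[K\1_{(\sigma<\zeta)}]
=\rE^x\Big[e^{-\int_0^\sigma\cV du}\int_{O_\sigma}d'y'\,\Lambda(X(\sigma),y')K\Big].
\label{eq:local}
\end{equation}

It remains to show that no mass is lost on either side. Take $\sigma=\sigma_R$ and
$K=\varphi_0(Y(\sigma_R))$. If $\zeta\le\sigma_R$, then $X$ is bounded before
$\zeta$, and so $Y(\zeta)\in\partial\W_N$, where the harmonic polynomial
$\varphi_0$ vanishes. By optional stopping at $\sigma_R\wedge\zeta$ and
(\ref{eq:mixture}), the left side of (\ref{eq:local}) equals $\psi_0(x)$.
If the restriction to $O_{\sigma_R}$ is dropped, the right side becomes
\[
\rE^x\big[e^{-\int_0^{\sigma_R}\cV du}\psi_0(X(\sigma_R))\big]=\psi_0(x).
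\]
As $\Lambda\varphi_0>0$, the set $O_{\sigma_R}$ has full measure almost surely.
For each Brownian path $X$ we have $\sigma_R=t$ for all large integers $R$.
So $O_t$ has full measure almost surely, which is the existence statement for
the right side of (\ref{eq:path}).

Next take $\sigma=t$ and $K=\varphi_0(Y(t))$. The right side of (\ref{eq:local})
is now $\psi_0(x)$. The left side would also be $\psi_0(x)$ if $\{t<\zeta\}$ were
replaced by the larger event $\{Y[0,t]\subset\W_N\}$. So these two events differ
by a null set, and (\ref{eq:local}) with $\sigma=t$ becomes (\ref{eq:path}).
\end{proof}

To prove Theorem \ref{thm:coupling}, take
\[
K=e^{-t|\nu|^2/2}\varphi_\nu(Y(t))F(X)f(Y(t))/\psi_\nu(x),\qquad F,f\ge0 .
\]
The left side of (\ref{eq:path}) is then the expectation of $F(X)f(Y(t))$ for the
pair in the theorem, and the lemma shows that $X$ almost surely does not explode
by time $t$. The right side is
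$\E^{x,\nu}[F(X)\int\Lambda_\nu(X(t),dy)f(y)]$.
Since $t$, $F$ and $f$ are arbitrary, the theorem follows. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:Theta}}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

By the Vandermonde formula, $\cS(z)$ is a constant multiple of
$\det[e^{2\pi i\rho_jz_k}]$. Hence $\cS(Z(\cdot))$ is a finite linear combination
of martingales $e^{c\cdot Z(\cdot)}$, and it has moments of all orders.
The functions $\Phi_j$ lie in the span of the $e^{2\pi i\rho_mz}$, $1\le m\le N$,
and satisfy $\Phi_j(\nu_k)=\delta_{jk}$. This proves (\ref{eq:Phi}).

Let $p_t(y)=(2\pi t)^{-N/2}e^{-|y|^2/2t}$. For $x\in\R^N\cup\{-\infty\rho\}$ put
\begin{equation}
m_t(x,y)=\psi_0(x)\,\bE^{x,0}\left[p_t(y-U)\,
\cS\Big(\frac{y-U}t+iW(1/t)\Big)\right].
\label{eq:m}
\end{equation}
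By (\ref{eq:Giv}), $U$ has all exponential moments. So $m_t(x,\cdot)$ is
integrable against $e^{C|y|}$ for every $C$.

\begin{lem}\label{lem:heat}
The function $m_t(x,y)$ is antisymmetric in $y$, and
\[
Q_t(x,x')=\int\Lambda(x',y)m_t(x,y)\,d'y .
\]
\end{lem}

\begin{proof}
By (\ref{eq:mixture}),
$h_N(-ik)\psi_{-ik}(x')=\int\Lambda(x',y)\det[e^{-ik_jy_\ell}]\,d'y$.
Insert this into (\ref{eq:Q}). Fubini's theorem applies by (\ref{eq:est1}) and
$|\psi_{ik}|\le\psi_0$. As $\psi_{ik}(x)\cS(ik)$ is antisymmetric in $k$, the
determinant may be replaced by $N!\,e^{-ik\cdot y}$. We obtain the asserted formula
with $m_t$ replaced by the antisymmetric function
\begin{equation}
\int_{\R^N}\frac{dk}{(2\pi)^N}\,e^{-t|k|^2/2-ik\cdot y}\,\psi_{ik}(x)\cS(ik).
\label{eq:m2}
\end{equation}
Now $\psi_{ik}(x)=\psi_0(x)\bE^{x,0}[e^{ik\cdot U}]$, and for $c\in\C^N$,
\[
\int_{\R^N}\frac{dk}{(2\pi)^N}\,e^{-t|k|^2/2-ik\cdot y}e^{c\cdot ik}
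=p_t(y)e^{c\cdot y/t-c\cdot c/2t}
=p_t(y)\,\bE^{x,0}\big[e^{c\cdot(y/t+iW(1/t))}\big].
\]
By linearity, (\ref{eq:m2}) equals (\ref{eq:m}).
\end{proof}

\begin{rem}
For the entrance law, the lemma reads
\[
Q_t(-\infty\rho,x)=e^{2\pi^2|\rho|^2/t}\int\Lambda(x,y)\,p_t(y)\,\cS(y/t)\,d'y .
\]
When $N=2$, separating the center of mass turns this into Yor's integral formula
for the Hartman--Watson density \cite{Yor80}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that
\begin{equation}
\cR_\nu|F|(Y)\le Ce^{C|Y(t_2)|}.
\label{eq:Rbound}
\end{equation}
Let $\theta(x')=1$ in case (A) and $\theta(x')=\Theta(x'_1-h)$ in case (B).
By (W3) it suffices to prove
\[
\int\theta(x')\psi_\nu(x')\Lambda(x',y)\,d'x'\le Ch_N(y)e^{C|y|},\qquad y\in\W_N .
\]
Suppose that the $\nu_j$ are distinct. In case (A) this follows from Proposition
\ref{prop:kernel}(ii). In case (B) it follows from Lemma \ref{lem:Theta}, on taking
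divided differences of the columns and using the bounds on the derivatives of
$G_j$. For general $\nu$, convexity in (\ref{eq:Giv}) gives
$2\psi_\nu\le\psi_{\nu+\varepsilon\rho}+\psi_{\nu-\varepsilon\rho}$.
For small $\varepsilon>0$ the vectors $\nu\pm\varepsilon\rho$ have distinct
components, and they are narrow if $\nu$ is. This proves (\ref{eq:Rbound}), and with
it the absolute convergence of all the expectations below.

Integrate (\ref{eq:path}) over $x\in\R^N$, with $t=t_2-t_1$, and use
$dx\,d'y=d'x\,dy$. Wiener measure with Lebesgue initial distribution is invariant
under time reversal. We reverse time on both sides by $u\mapsto t_2-u$, which
changes (\ref{eq:ODE}) into (\ref{eq:back}). For nonnegative $m$ and $F$ we take
$K=m(Y(t_1))\psi_\nu(X(t_2))F(X)$ in the reversed time, and obtain
\begin{multline*}
\int_{\R^N}dx'\Big(\int\Lambda(x',y)m(y)\,d'y\Big)
\rE^{x'}\Big[e^{-\int_{t_1}^{t_2}\cV(X)du}\psi_\nu(X(t_2))F(X)\Big]\\
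=\int_{\W_N}dy\,m(y)\,\rE^y\big[\varphi_\nu(Y(t_2))\cR_\nu F(Y)\big].
\end{multline*}
By (\ref{eq:Rbound}) and linearity, this extends to the given $F$ and to
$m=m_{t_1}(x,\cdot)$. The functions $m_{t_1}(x,\cdot)$ and $\varphi_\nu$ are
antisymmetric, and $\cR_\nu F$ is symmetric. So (\ref{eq:law}) and Lemma
\ref{lem:heat} give
\begin{equation}
\E^{x,\nu}[F(X)]=\frac{e^{-t_2|\nu|^2/2}}{N!\,\psi_\nu(x)}
\int_{\R^N}dy\,m_{t_1}(x,y)\,\rE^y\big[\varphi_\nu(Y(t_2))\cR_\nu F(Y)\big].
\label{eq:step}
\end{equation}

By time inversion, $B(t)-U=tV(1/t)$ is a BM from the origin with drift $V(0)$.
Hence (\ref{eq:m}) says that, for functionals $\Xi$ with
$|\Xi(Y)|\le Ce^{C|Y(t_2)|}$,
\begin{equation}
\int_{\R^N}dy\,m_{t_1}(x,y)\,\rE^y[\Xi(Y)]
=\psi_0(x)\,\bE^{x,0}\big[\Xi(B)\,\cS(Z(1/t_1))\big].
\label{eq:step2}
\end{equation}
This proves (\ref{eq:main0}) for $s=1/t_1$.

If the $\nu_j$ are distinct, antisymmetry allows us to replace $\varphi_\nu(Y(t_2))/N!$
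in (\ref{eq:step}) by $e^{\nu\cdot Y(t_2)}/h_N(\nu)$. After applying
(\ref{eq:step2}), the expectation contains the factor
\begin{equation}
\frac{\psi_0(x)e^{\nu\cdot U}}{\psi_\nu(x)}\;
e^{\nu\cdot(B(t_2)-U)-t_2|\nu|^2/2}.
\label{eq:tilt}
\end{equation}
This is the density which changes the law of $(U,\{B(t)\}_{t\le t_2},W)$ under
$\bE^{x,0}$ into its law under $\bE^{x,\nu}$. Since $V(1/t_1)=(B(t_1)-U)/t_1$,
we obtain (\ref{eq:main}) for $s=1/t_1$.

Finally, the path of $B$ on $[t_1,t_2]$ is determined by $U$ and
$\{V(u)\}_{u\le1/t_1}$. The martingale property of $\cS(Z(\cdot))$ therefore gives
both formulas for all $s\ge1/t_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:Theta}]
Take $t_1=t_2=t$ and $F=\Theta(X_1(t)-h)$ in (\ref{eq:step}). By Lemma
\ref{lem:Theta},
\[
\varphi_\nu(y)\cR_\nu F(y)=\det[e^{\nu_jy_k}G_j(y_k-h)]/h_N(\nu).
\]
As $m_t$ is antisymmetric, the determinant may be replaced by
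$N!\,e^{\nu\cdot y}\prod_kG_k(y_k-h)$. Then (\ref{eq:step2}) and (\ref{eq:tilt})
give (\ref{eq:cor1}).

For narrow $\nu$, $G_k(v)$ is $\prod_\ell\Gamma(1+\nu_k-\nu_\ell)$ times the
probability that $v+\xi_k>0$. By (\ref{eq:mass}) and (\ref{eq:Phi}), the right side
of (\ref{eq:cor1}) equals
\[
\bE^{x,\nu}\Big[\det_{1\le j,k\le N}
\big[\Phi_j(Z_k(1/t))\1_{(tV_k(1/t)>h-U_k-\xi_k)}\big]\Big].
\]
Given $U$ and $\xi$, the columns are independent, both here and in (\ref{eq:cor2}).
Their conditional means in the two formulas agree, because $\Phi_j(Z_k(1/t))$ has
mean $\Phi_j(\nu_k)=\delta_{jk}$. Multilinearity gives (\ref{eq:cor2}).
\end{proof}

\begin{rem}\label{rem:a}
The process of \cite{Kat12} with interaction length $a$ and drift $\widehat\nu$ is
$X^a(t)=aX(t/a^2)$, where $X$ has drift $\nu=a\widehat\nu$. Narrowness then means
$\max_j\widehat\nu_j-\min_j\widehat\nu_j<1/a$. The processes
$\widehat Z_k(s)=Z_k(a^2s)/a$ are CBMs started from $\widehat\nu_k$.
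For narrow distinct drifts and the entrance law, (\ref{eq:cor2}) says that
$\Theta((X^a_1(t)-h)/a)$ has the same expectation as
\[
\det_{1\le j,k\le N}\left[\delta_{jk}
-\1_{(t\Re\widehat Z_k(1/t)<h-a\xi_k)}
\prod_{\ell\ne j}\frac{\sin\pi a(\widehat Z_k(1/t)-\widehat\nu_\ell)}
{\sin\pi a(\widehat\nu_j-\widehat\nu_\ell)}\right].
\]
As $a\to0$, the shifts $a\xi_k$ tend to zero in probability, and the products tend
to the Lagrange polynomials of the CBM representation in \cite{KT13}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Poles of the Functions (\ref{eq:oldPhi})}\label{app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We explain why (\ref{eq:cor2}) corrects the earlier formula as well as extending it.
For $a=1$, Theorem 1.2 of \cite{Kat12}, in the version dated 15 September 2012,
equates $\E^{-\infty\rho,\nu}[\Theta(X_1(t)-h)]$ with
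\begin{equation}
\bE^{-\infty\rho,\nu}\Big[\det_{1\le j,k\le N}\big[\delta_{jk}
-\widetilde\Phi_j(Z_k(1/t))\1_{(V_k(1/t)<ht)}\big]\Big].
\label{eq:old}
\end{equation}
Time inversion leads to the threshold $h/t$ rather than $ht$, but with either
threshold the equality fails for large negative $h$.

Indeed, $\widetilde\Phi_j$ has only simple poles, at $\nu_j-n$, $n\ge1$. By Stirling's
formula it is bounded by $Ce^{C|z|^{3/2}}$ divided by the distance from $z$ to these
poles. So $\widetilde\Phi_j(Z_k(1/t))$ has a finite moment of order $3/2$.
Independence of the columns and H\"older's inequality show that (\ref{eq:old}) is
$1+O(e^{-ch^2})$ as $h\to-\infty$, for some $c>0$. On the other hand,
$1-e^{-ur}\ge u(1-e^{-r})$ for $0\le u\le1$ and $r\ge0$. Hence
\[
1-\E^{-\infty\rho,\nu}[\Theta(X_1(t)-h)]
\ge e^h\,\E^{-\infty\rho,\nu}[1-\Theta(X_1(t))],\qquad h\le0,
\]
and the last expectation is positive.

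The discrepancy arises in Section 3 of \cite{Kat12}, where a line of integration is
moved to the real axis. This crosses poles of $\widetilde\Phi_j$ when the spatial
variable satisfies $x'/t<\nu_j-1$. The formula of Borodin and Corwin is not affected,
and none of our proofs uses (\ref{eq:old}).

\end{document}
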